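\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{optimisation}[theorem]{Optimisation}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Rk}{\mathsf{R}_k}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathbf{1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Tr}{Tr}

\title{The Kullback--Leibler Cost of Prescribing the Occupation Measure of a Symmetric L\'evy Process}
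\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a symmetric L\'evy process in $\R^n$ and a fixed horizon, we ask how much relative entropy is needed to prescribe both its terminal law and the average time it spends in every set. If the initial and terminal laws have finite entropy and a logarithmic moment, we prove that the minimal cost is the sum of the Donsker--Varadhan functional of the time-averaged law, half the difference of the two entropies, and a remainder that we determine up to absolute constants. No smoothness or positivity is asked of the targets, so this characterises those of finite cost. For a deterministic starting point, under a moment condition and growth of the characteristic exponent of order $\alpha>0$, we obtain two-sided bounds with model-dependent constants. They hold in every dimension if the terminal law is free, and on the line, for $\alpha>1$, if it is prescribed. For scalar diffusions with Lipschitz coefficients and volatility bounded above and below, we deduce an integral test for the compatibility of a Value-at-Risk curve with the average times spent below all barriers. In these diffusion models, centred normal targets are compatible exactly when the terminal variance is at most twice the time-averaged one.
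\end{abstract}

\noindent\textit{Keywords:} Relative entropy, L\'evy processes, occupation measure, Value-at-Risk, stress testing, Donsker--Varadhan functional.

\section{Introduction}

We study a modeller who holds two kinds of views about a stochastic process: where it ends, and where it spends its time. Jaimungal, Pesenti and S\'anchez-Betancourt \cite{JPS} find the model closest to a L\'evy--It\^o reference, in Kullback--Leibler (KL) divergence, that agrees with finitely many such views. They assume that suitable Lagrange multipliers exist, and their numerical example combines a Value-at-Risk (VaR) constraint with the average time spent below a barrier. As further levels and barriers are added, the views come to specify a terminal law $\nu$ and a time-averaged law $m$. We ask for which pairs $(m,\nu)$ the minimal divergence stays bounded under this refinement, and how large its limit $J$ is.

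Our main result, Theorem \ref{thm:main}, answers this for every symmetric L\'evy reference, provided that $\nu$ and the initial law $\mu$ have finite entropy and a logarithmic moment. For Brownian motion on $[0,T]$ it reads
\[
J=\frac T8\int\frac{|\nabla m|^2}{m}+\frac12\int(\nu\log\nu-\mu\log\mu)+R,\qquad \tfrac1{10}B\le R\le1600\,B,
\]
where $D$ denotes the KL-divergence and
\[
B=D(\mu\|m)+D(\nu\|m)+\frac{\|\mu-m\|_{-1,m}^2+\|\nu-m\|_{-1,m}^2}{2T}.
\]
Here $\|s\|_{-1,m}=\sup\{\int\xi\dd s:\int|\nabla\xi|^2\dd m\le1\}$. The constants are the same for all symmetric L\'evy processes, dimensions and horizons. The last term of $B$ is due to the fixed horizon. Integrating the Fokker--Planck equation in time only suggests that mass should be able to pass from $\mu$ to $\nu$ through $m$. In fact each endpoint has to be connected to the whole of $m$.

We then take a deterministic starting point, as in \cite{JPS}, under a non-degeneracy and a moment condition (Assumption \ref{ass}). We determine $1+J$ up to model-dependent constants on the line when the characteristic exponent grows at a power rate above one (Theorem \ref{thm:line}), and in every dimension when the terminal law is free (Theorem \ref{thm:free}). In the other cases with a deterministic start and both constraints, we prove necessary conditions only. The two theorems extend to bounded state-dependent changes of drift and compensator. For the scalar diffusions of Corollary \ref{cor:test} they give an explicit integral test. For example, $m=\mathcal N(0,v)$ and $\nu=\mathcal N(0,v')$ are compatible if and only if $v'\le2v$, whatever the horizon. Adding normal jumps of any positive intensity to a Brownian reference removes this threshold.

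The main difficulty is to construct a model with exactly the required time average. We first release paths at random times, so that those already released always have law $m$. We then give all paths the same duration by letting the early and late ones retrace suitable parts of their history. Finally we cancel the resulting error in the time average by subtracting delayed copies of it from the stationary flow.

Entropy minimisation under linear constraints goes back to \cite{Csiszar}. Prescribing only the endpoint laws is Schr\"odinger's problem, surveyed in \cite{Leonard}; its time-symmetric form is discussed in \cite{CGP}. At the other extreme, the cost of prescribing every marginal is an action integral, see \cite{DG,CL,Mikami} for diffusions and \cite{Kraaij} for Feller processes. For our problem, those results leave an infimum over all flows with a given time average, and do not say when it is finite. Likewise, the linear programming description of finite-horizon control in \cite{BB} keeps time as a variable.

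For long horizons the cost of a time average is governed by the functional of Donsker and Varadhan \cite{DV}; see \cite{Joint} for a recent mean-field version. The closest work we know at a fixed horizon is that of Adams, Bru and K\"onig \cite{ABK}. For Brownian motion from a point and a free terminal law, $J/T$ is their probabilistic energy, which they define as a Legendre transform. They show that it is infinite if $m$ has no density or is supported away from the starting point. Theorem \ref{thm:free} identifies its domain. Our proofs borrow the duality argument of \cite{DG}, the forward--backward device of \cite{LZ}, and the splitting \eqref{eq:split}, which is the gradient structure of \cite{MPR}.

Section \ref{sec:main} states the optimisation problem and proves the main estimate. Section \ref{sec:point} treats deterministic starting points, and Section \ref{sec:ex} contains the examples.

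\section{The Optimisation Problem and its Value}\label{sec:main}

\subsection{Model Setup}

Let $X$ be the canonical c\`adl\`ag process in $\R^n$. Under $\P_\mu$ it is a L\'evy process with initial law $\mu$ and generator
\[
L\phi(x)=\tfrac12\Tr\big(A\nabla^2\phi(x)\big)+\tfrac12\int\big(\phi(x+z)+\phi(x-z)-2\phi(x)\big)\,\Pi(\mathrm dz),
\]
where $A$ is positive semidefinite and $\Pi$ is a symmetric L\'evy measure. We take the horizon to be $1$; a horizon $T$ amounts to replacing $(A,\Pi)$ by $(TA,T\Pi)$. We write $\Q_t$ for the law of $X_t$ under $\Q$ and $\rho(\phi)=\int\phi\dd\rho$. Measures are identified with their densities, and $\Ent(\rho)=\int\rho\log\rho$.

\begin{optimisation}
For probability measures $\mu,m,\nu$ on $\R^n$, let
\begin{equation}\tag{$P$}\label{opt}
J(\mu,m,\nu)=\inf_{\Q}D(\Q\|\P_\mu)\quad\text{subject to}\quad \Q_0=\mu,\quad\int_0^1\Q_t\dd t=m,\quad\Q_1=\nu.
\end{equation}
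The value without the terminal constraint is denoted by $J(\mu,m)$.
\end{optimisation}

In all our theorems the reference marginals have densities for $t>0$, so $J=\infty$ unless $m$ has a density. For an integrable $m\ge0$ put $a_z(x)=\sqrt{m(x)m(x+z)}$. Let $\Delta_z\xi(x)=\xi(x+z)-\xi(x)$, and define
\begin{align*}
I(m)&=\sup_{t>0}\frac1t\,\E_{\delta_0}\int\big(m(x)-a_{X_t}(x)\big)\dd x,\\
h_m(\xi)&=\frac12\int\nabla\xi\cdot A\nabla\xi\;m\dd x+\iint a_z\,(\cosh\Delta_z\xi-1)\dd x\,\Pi(\mathrm dz),\\
\Psi_m(s)&=\sup_\xi\{s(\xi)-h_m(\xi)\}.
\end{align*}
Here $s$ is a signed measure, and test functions are smooth and bounded with all their derivatives. By the spectral theorem, $I(m)$ is the Dirichlet energy of $\sqrt m$, that is, the Donsker--Varadhan functional. For Brownian motion, $I(m)=\frac18\int|\nabla m|^2/m$ and $\Psi_m(s)=\frac12\|s\|^2_{-1,m}$.

The functional $\Psi_m$ is even in $s$ and non-increasing in $m$. Since $h_m(\pm\eta\xi)\le\eta^2h_m(\xi)$ for $0<\eta\le1$,
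\begin{equation}\label{eq:young}
|s(\xi)|\le\eta^{-1}\Psi_m(s)+\eta\,h_m(\xi),\qquad0<\eta\le1.
\end{equation}
In particular $\Psi_m(rs)\le r^2\Psi_m(s)$ for $r\ge1$. We also use
\begin{align*}
\cH\phi&=e^{-\phi}Le^{\phi}=L\phi+\tfrac12\nabla\phi\cdot A\nabla\phi+\int\big(e^{\Delta_z\phi}-1-\Delta_z\phi\big)\,\Pi(\mathrm dz),\\
\cL(m,s)&=\sup_\phi\{s(\phi)-m(\cH\phi)\}.
\end{align*}
The map $\phi\mapsto\cH\phi(x)$ is convex. The functional $\cL$ is defined for every finite measure $m$, and is jointly subadditive and positively homogeneous.

\subsection{Duality and Reduction to Smooth Targets}

The first lemma is standard.

\begin{lemma}[Duality]\label{lem:dual}
Let $\P$ be a probability measure, $v\mapsto Y_v$ a linear map from a vector space into the bounded random variables, and $y$ a linear functional. Then
\[
\inf\big\{D(\Q\|\P):\E^\Q[Y_v]=y(v)\text{ for all }v\big\}=\sup_v\big\{y(v)-\log\E^\P[e^{Y_v}]\big\}.
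\]
If this value is finite, the infimum is attained by a unique measure.
\end{lemma}

\begin{proof}
The sublevel sets of $D(\cdot\|\P)$ are convex and weakly compact in $L^1(\P)$. For finitely many constraints the left side is therefore convex and lower semicontinuous in $y$. Its Legendre transform is the cumulant generating function, so the Fenchel--Moreau theorem gives the identity. In general, if the right side is a finite number $r$, every finite subfamily of constraints is met by a measure of divergence at most $r$. By compactness one such measure meets them all. The reverse inequality follows from the finite case, and uniqueness from strict convexity.
\end{proof}

Hence $J$ is the supremum of the values obtained by imposing finitely many constraints from any measure-determining class of bounded functions. This identifies $J$ with the limit described in the introduction.

Let $\T_k=\R^n/k\Z^n$ for $k=1,2,\dots$. If $Y$ has law $\rho$ and $Z$ is an independent standard normal vector, let $\Rk\rho$ be the law of $Y+Z/k$ modulo $k\Z^n$. It has a smooth positive density. We extend $\Rk$ linearly, and use the definitions above also on $\T_k$, for the projected process.

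\begin{lemma}[Regularisation]\label{lem:reg}
Applying $\Rk$ to all arguments does not increase $J$, $D$, $I$, $\Psi$ or $\cL$, and the resulting values converge to the original ones as $k\to\infty$. If $\int\log(1+|x|)\dd\rho<\infty$ and $\Ent(\rho)<\infty$, then $\Ent(\Rk\rho)\to\Ent(\rho)$.
\end{lemma}

\begin{proof}
For $D$ and $J$, monotonicity is the data processing inequality; for $J$ we add the same $Z/k$ to the whole path. Let $a^k_z$ be the function $a_z$ associated with $\Rk m$. Cauchy--Schwarz gives $\Rk a_z\le a_z^k$, which proves monotonicity of $I$. With Jensen's inequality it also gives $h_m(\Rk^*\xi)\le h_{\Rk m}(\xi)$, where $\Rk^*$ is the adjoint. Convexity and translation invariance give $\cH\Rk^*\phi\le\Rk^*\cH\phi$. These two bounds prove monotonicity of $\Psi$ and $\cL$.

Identify $\T_k$ with the centred cube. Then $\Rk\rho\to\rho$ weakly, and in $L^1$ if $\rho$ is a density. Applying this to $m$ and $m(\cdot+z)$ shows that $a_z^k\to a_z$ in $L^1$. Each of $J,D,\Psi,\cL$ is a supremum over compactly supported smooth test functions, by Lemma \ref{lem:dual} for the first two and by a cut-off for the others. For fixed test functions, extended periodically, the expressions under the suprema converge. For the jump integrals we use domination by a multiple of $1\wedge|z|^2$. The expression defining $I$ likewise converges for fixed $t$. Thus each lower limit is at least the original value.

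For the last claim let $\rho^k$ be the law of $Y+Z/k$ in $\R^n$. Jensen's inequality gives $\Ent(\rho^k)\le\Ent(\rho)$. With the probability density $q\propto(1+|x|)^{-n-1}$ we have $\Ent(\rho^k)=D(\rho^k\|q)+\rho^k(\log q)$, so lower semicontinuity of $D$ yields $\Ent(\rho^k)\to\Ent(\rho)$. Projection to $\T_k$ increases $\Ent$, by at most the Shannon entropy of the index $N_k\in\Z^n$ of the cube containing $Y+Z/k$. For $r>n$ this entropy is at most $r\,\E\log(1+|N_k|)+\log\sum_{j\in\Z^n}(1+|j|)^{-r}$. Let $k\to\infty$ and then $r\to\infty$.
\end{proof}

\subsection{The Reversible Model Attached to a Target}

Until Theorem \ref{thm:main} we work on a torus, with smooth positive $\mu,m,\nu$. Put $g=\sqrt m$. Inserting $u=ge^{-\xi}$ and $v=ge^{\xi}$ into
\[
-\int uLv=\frac12\int\nabla u\cdot A\nabla v+\frac12\iint\Delta_zu\,\Delta_zv\dd x\,\Pi(\mathrm dz)
\]
gives $m(\cH(\xi+\log g))=h_m(\xi)-I(m)$. In particular $h_m(\log g)=I(m)$. It follows that
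\begin{gather}
\cL(m,s)=I(m)+\Psi_m(s)+\tfrac12s(\log m),\label{eq:split}\\
\tfrac12|s(\log m)|\le I(m)+\Psi_m(s).\label{eq:logm}
\end{gather}
These formulas do not require $m$ to have mass one.

Define the Doob transform $\P^m_\mu$ on $[0,t]$ by
\[
\frac{\mathrm d\P^m_\mu}{\mathrm d\P_\mu}=\frac{g(X_t)}{g(X_0)}\exp\Big(-\int_0^t\frac{Lg}{g}(X_r)\dd r\Big).
\]
It is a Markov process that is reversible with respect to $m$, and it equals $\P_\mu$ if $m$ is constant. The counterpart of $\cH$ is $\cH^m\phi=\cH(\phi+\log g)-\cH(\log g)$. This is convex in $\phi$ and vanishes at $0$, so
\begin{equation}\label{eq:G}
m(\cH^m\phi)=h_m(\phi),\qquad G\phi:=\cH^m\phi+\cH^m(-\phi)\ge0,\qquad m(G\phi)=2h_m(\phi),
\end{equation}
and $G(\eta\phi)\le G\phi$ for $0\le\eta\le1$.

For a law $\Q$ of paths on an interval $[a,b]$, with the reference processes started at time $a$, set
\[
K(\Q)=D(\Q\|\P^m_m),\qquad c(\Q)=D(\Q\|\P^m_{\Q_a}),\qquad\text{so that}\qquad K(\Q)=D(\Q_a\|m)+c(\Q).
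\]
We only use laws with $K(\Q)<\infty$; they have no fixed jump times. The definition of $\P^m$ gives
\begin{equation}\label{eq:change}
D(\Q\|\P_{\Q_a})=c(\Q)+\tfrac12(\Q_b-\Q_a)(\log m)-\int_a^b\Q_t(Lg/g)\dd t,\qquad m(Lg/g)=-I(m).
\end{equation}
The entropy inequality, applied to the exponential martingale of a smooth function $\phi_t(x)$, gives
\begin{equation}\label{eq:test}
\Q_b(\phi_b)-\Q_a(\phi_a)-\int_a^b\Q_t(\partial_t\phi_t+\cH^m\phi_t)\dd t\le c(\Q).
\end{equation}

We use three operations on laws, whose properties follow from the chain rule and reversibility.
\begin{itemize}
\item \emph{Restriction} to a subinterval increases neither $K$ nor $c$.
\item \emph{Time reversal}, written $\Q\mapsto\tilde\Q$, preserves $K$.
\item \emph{Concatenation} joins two laws with matching marginals, conditionally independently given the common point. It adds the values of $c$.
\end{itemize}
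For $a\le r\le t\le b$, \emph{folding $\Q$ at $t$ back to $r$} means concatenating $\Q|_{[a,t]}$ with the reversal of $\Q|_{[r,t]}$. The result has duration $2t-a-r$ and terminal law $\Q_r$. If the data depend measurably on a parameter, we condition on the parameter together with $X_t$, so that the folded laws are measurable too.

The next lemma is the duality argument of \cite{DG}, with a random starting time added.

\begin{lemma}[Random Starting Times]\label{lem:birth}
Let $F$ be the distribution function of a law on $[0,b)$, and $(\varrho_t)_{t\le b}$ a measurable family of sub-probability measures. Suppose that
\begin{equation}\label{eq:birth}
\Lambda=\sup_\phi\Big\{\nu(\phi_b)-\int\mu(\phi_s)\dd F(s)-\int_0^b\varrho_t(\partial_t\phi_t+\cH^m\phi_t)\dd t\Big\}<\infty.
\end{equation}
Then there is a measurable family of laws $\Q^s$ on $[s,b]$ with $\int c(\Q^s)\dd F(s)\le\Lambda$ and
\[
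\Q^s_s=\mu,\qquad\int\Q_b^s\dd F(s)=\nu,\qquad\int_{[0,t]}\Q^s_t\dd F(s)=\varrho_t\quad\text{for a.e.\ }t.
\]
\end{lemma}

\begin{proof}
As reference, draw $\tau$ from $F$ and start $\P^m_\mu$ at time $\tau$. The constraints prescribe the expectations of
\[
Y=U_\tau(X_\tau)+\int_\tau^bV_t(X_t)\dd t+f(X_b)
\]
for all smooth $U,V,f$. Let $\phi_t(x)=\log\E^m[\exp(\int_t^bV_r(X_r)\dd r+f(X_b))\mid X_t=x]$. Writing this as an expectation for the L\'evy process and differentiating under the expectation shows that $\phi$ is smooth in $x$. The Feynman--Kac equation $\partial_t\phi+\cH^m\phi+V=0$, $\phi_b=f$, then gives smoothness in $t$. By Jensen's inequality, $\log\E[e^Y]\ge\int\mu(U_s+\phi_s)\dd F(s)$. Thus the prescribed expectation of $Y$ exceeds $\log\E[e^Y]$ by at most the expression in braces in \eqref{eq:birth}. Apply Lemma \ref{lem:dual} and condition on $\tau$.
\end{proof}

\subsection{Lower Bound}

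For a law on $[a,b]$, define the average of the forward and backward costs,
\[
\cA(\Q)=\tfrac12\big(c(\Q)+c(\tilde\Q)\big)=K(\Q)-\tfrac12D(\Q_a\|m)-\tfrac12D(\Q_b\|m).
\]
Restriction does not increase it. If $\Q$ satisfies the constraints of \eqref{opt}, then \eqref{eq:change} becomes
\begin{equation}\label{eq:exact}
D(\Q\|\P_\mu)=I(m)+\tfrac12\big(\Ent(\nu)-\Ent(\mu)\big)+\cA(\Q).
\end{equation}

\begin{proposition}[Cost of the Endpoints]\label{prop:lower}
If $\Q$ satisfies the constraints of \eqref{opt} and $K(\Q)<\infty$, then for $\rho=\mu$ and for $\rho=\nu$,
\[
\Psi_m(\rho-m)\le\cA(\Q)\qquad\text{and}\qquad D(\rho\|m)\le4\cA(\Q).
\]
\end{proposition}

\begin{proof}
By time reversal it suffices to treat $\rho=\mu$. Apply \eqref{eq:test} to $\Q$ with $\phi_t=(1-t)\xi$, and to $\tilde\Q$ with $\phi_t=-t\xi$. The sum of the two inequalities is
\[
2(m-\mu)(\xi)-\int_0^1\Q_t\big(G((1-t)\xi)\big)\dd t\le2\cA(\Q).
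\]
The integral is at most $m(G\xi)=2h_m(\xi)$, which proves the first bound.

Put $d_t=D(\Q_t\|m)\le K(\Q)$. For $r\in[0,1]$, let $\mathbb M^r$ be $\Q$ folded at $t=(1+r)/2$ back to $r$. It has duration $1$, and
\[
K(\mathbb M^r)=K(\Q|_{[0,t]})+K(\Q|_{[r,t]})-d_t\le2\cA(\Q)+\tfrac12(d_0+d_r).
\]
The mixture $\mathbb M=\int_0^1\mathbb M^r\dd r$ starts from $\mu$ and ends at $m$. The chain rule and data processing give
\[
\int_0^1K(\mathbb M^r)\dd r=K(\mathbb M)+\int_0^1D(\mathbb M^r\|\mathbb M)\dd r\ge d_0+\int_0^1d_r\dd r.
\]
Comparing the two displays yields $d_0+\int_0^1d_r\dd r\le4\cA(\Q)$.
\end{proof}

\subsection{Candidate Measure and Verification}

We next join $\mu$ to $m$ by a law whose time average is exactly $m$. Let $p_t$ be the transition density of the L\'evy process on the torus, with $\|p_t\|_\infty=\infty$ if there is no bounded one. The second entry of the minimum below is used only in Section \ref{sec:point}.

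\begin{proposition}[Exact Time Average]\label{prop:upper}
Suppose that $\Psi:=\Psi_m(\mu-m)<\infty$. Let $\varepsilon=1/64$ and
\[
\Theta=\min\big\{D(\mu\|m),\ \log\|p_\varepsilon\|_\infty-\Ent(m)+2I(m)+\Psi\big\}.
\]
There is a law $\Q$ on $[0,\frac12]$ such that
\[
\Q_0=\mu,\qquad\Q_{1/2}=m,\qquad\int_0^{1/2}\Q_t\dd t=\tfrac12m,\qquad c(\Q)\le1544\,\Psi+2\Theta.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: gradual release.} Use Lemma \ref{lem:birth} with $b=3\varepsilon$, $F(t)=\min(t/\varepsilon,1)^2$, $\varrho_t=F(t)m$ and terminal law $m$. After integration by parts, the expression in \eqref{eq:birth} is
\[
\int_0^b\big(F'(t)(m-\mu)(\phi_t)-F(t)h_m(\phi_t)\big)\dd t\le\Psi\int_0^\varepsilon\frac{F'(t)^2}{F(t)}\dd t=256\,\Psi.
\]
Here we used \eqref{eq:young} with $\eta=F/F'=t/2$. We obtain laws $\Q^s$, $0\le s\le\varepsilon$, starting from $\mu$, with
\begin{equation}\label{eq:cohorts}
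\bar c:=\int c(\Q^s)\dd F(s)\le256\,\Psi,\qquad\int_{[0,t]}\Q^s_t\dd F(s)=F(t)\,m.
\end{equation}
By right-continuity the identity holds for every $t$.

We claim that
\begin{equation}\label{eq:info}
\int D(\Q^s_{2\varepsilon}\|m)\dd F(s)\le\bar c+\Theta.
\end{equation}
For the first entry of $\Theta$, use $D(\Q^s_{2\varepsilon}\|m)\le K(\Q^s)=c(\Q^s)+D(\mu\|m)$. For the second, note that $2\varepsilon-s\ge\varepsilon$, so data processing gives
\[
\Ent(\Q^s_{2\varepsilon})\le D\big(\Q^s|_{[s,2\varepsilon]}\,\big\|\,\P_\mu\big)+\log\|p_\varepsilon\|_\infty.
\]
By \eqref{eq:change} and \eqref{eq:cohorts}, the $F$-average of the divergence on the right is at most $\bar c+\frac12(m-\mu)(\log m)+I(m)$. By \eqref{eq:logm} this is at most $\bar c+\Psi+2I(m)$. The claim follows, because the left side of \eqref{eq:info} equals $\int\Ent(\Q^s_{2\varepsilon})\dd F(s)-\Ent(m)$.

\emph{Step 2: equal durations.} Fold $\Q^s$ at $2\varepsilon+s/2$ back to $2\varepsilon$. The result has duration $\ell=2\varepsilon$ for every $s$. Shift it to $[0,\ell]$, average over $F$, and call the mixture $\Q'$. By \eqref{eq:cohorts}, $\Q'_0=\mu$ and $\Q'_\ell=m$. The forward pieces use times in $[0,3\varepsilon]$ and the backward pieces use times in $[2\varepsilon,3\varepsilon]$. Therefore
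\begin{equation}\label{eq:small}
o:=\int_0^\ell\Q'_t\dd t\le4\varepsilon m=\tfrac1{16}m.
\end{equation}
The forward piece costs at most $c(\Q^s)$. The backward piece costs at most
\[
K\big(\Q^s|_{[2\varepsilon,2\varepsilon+s/2]}\big)\le c(\Q^s)+D(\Q^s_{2\varepsilon}\|m).
\]
Convexity and \eqref{eq:info} give $c(\Q')\le3\bar c+\Theta\le768\,\Psi+\Theta$.

\emph{Step 3: correction of the time average.} Now let $b=\frac12-\ell$, which exceeds $\frac14+\ell$, and set
\[
\varrho_t=m+4\int_0^{1/4}(m-\Q'_{t-s})\,\Id_{\{s\le t\le s+\ell\}}\dd s,\qquad0\le t\le b.
\]
These are probability measures by \eqref{eq:small}, and $\int_0^b\varrho_t\dd t=\frac12m-o$. We apply Lemma \ref{lem:birth} with starting time $0$ and with both endpoint laws equal to $m$. The expression in \eqref{eq:birth} is
\begin{equation}\label{eq:fill}
-\int_0^bh_m(\phi_t)\dd t+4\int_0^{1/4}E_s\dd s,\qquad E_s=\int_s^{s+\ell}(\Q'_{t-s}-m)(\partial_t\phi_t+\cH^m\phi_t)\dd t.
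\end{equation}
Inequality \eqref{eq:test} for $\Q'$ with the test function $-\phi_{s+\cdot}$, together with $h_m\ge0$, gives
\[
E_s\le c(\Q')+(m-\mu)(\phi_s)+\int_s^{s+\ell}\Q'_{t-s}(G\phi_t)\dd t.
\]
By \eqref{eq:G} and \eqref{eq:small}, the last term contributes to \eqref{eq:fill} at most
\[
4\int_0^bo(G\phi_t)\dd t\le\frac12\int_0^bh_m(\phi_t)\dd t.
\]
By \eqref{eq:young} with $\eta=\frac18$, the middle term contributes at most $8\Psi+\frac12\int_0^bh_m(\phi_t)\dd t$. Hence \eqref{eq:fill} is at most $c(\Q')+8\Psi$. Concatenating $\Q'$ with the law supplied by Lemma \ref{lem:birth} gives the required $\Q$, with $c(\Q)\le2c(\Q')+8\Psi$.
\end{proof}

\subsection{Value of the Optimisation Problem}

We return to $\R^n$ and to general targets.

\begin{theorem}[Value of \eqref{opt}]\label{thm:main}
Let the reference be any symmetric L\'evy process. Let $\mu,m,\nu$ be probability densities, and assume that $\int\log(1+|x|)\dd\rho$ and $\Ent(\rho)$ are finite for $\rho=\mu,\nu$. Put
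\[
B=D(\mu\|m)+D(\nu\|m)+\Psi_m(\mu-m)+\Psi_m(\nu-m).
\]
Then
\begin{equation}\label{eq:main}
I(m)+\tfrac1{10}B\ \le\ J(\mu,m,\nu)-\tfrac12\big(\Ent(\nu)-\Ent(\mu)\big)\ \le\ I(m)+1600\,B.
\end{equation}
In particular, \eqref{opt} has finite value if and only if $I(m)+B<\infty$, and it then has a unique solution.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reg} it suffices to prove \eqref{eq:main} for smooth positive densities on a torus. The lower bound follows from \eqref{eq:exact} and Proposition \ref{prop:lower}.

For the upper bound assume $B<\infty$, and let $\Q^\mu$ and $\Q^\nu$ be the laws that Proposition \ref{prop:upper} gives for $\mu$ and $\nu$. The concatenation $\Q$ of $\Q^\mu$ with the reversal of $\Q^\nu$ satisfies the constraints of \eqref{opt}. The reversed piece starts from $m$, so
\begin{equation}\label{eq:join}
c(\Q)=c(\Q^\mu)+c(\Q^\nu)+D(\nu\|m).
\end{equation}
Consequently
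\[
\cA(\Q)=c(\Q^\mu)+c(\Q^\nu)+\tfrac12D(\mu\|m)+\tfrac12D(\nu\|m)\le1600\,B,
\]
and \eqref{eq:exact} gives the upper bound. Existence and uniqueness follow from Lemma \ref{lem:dual}.
\end{proof}

\section{Deterministic Starting Point}\label{sec:point}

A point mass has infinite entropy, so Theorem \ref{thm:main} does not apply to it. By translation we start at $0$. Let $\psi(\zeta)=\frac12\zeta\cdot A\zeta+\int(1-\cos(\zeta\cdot z))\,\Pi(\mathrm dz)$ be the characteristic exponent.

\begin{assumption}\label{ass}
There are $\alpha>0$ and $\beta\in(0,1]$ such that
\[
\liminf_{|\zeta|\to\infty}|\zeta|^{-\alpha}\psi(\zeta)>0\qquad\text{and}\qquad\int_{|z|>1}|z|^\beta\,\Pi(\mathrm dz)<\infty.
\]
\end{assumption}

If $A$ is invertible, the first condition holds with $\alpha=2$. From now on $C$ denotes constants that depend only on the reference model. We write $x\asymp y$ for $x/C\le y\le Cx$, allowing both sides to be infinite.

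\subsection{Necessary Conditions}

\begin{lemma}[Entropy Bounds]\label{lem:ent}
Let Assumption \ref{ass} hold. On $\T_k$, put $\mu=\Rk\delta_0$ and $w(x)=\beta\log(1+\operatorname{dist}(x,0))$. The following bounds hold uniformly in $k$.
\begin{enumerate}
\item[(i)] $\|p_t\|_\infty\le Ct^{-n/\alpha}$ for $t\le1$. If $n=1$ and $\alpha>1$, then $\|\rho\|_\infty\le C(1+I(\rho))$ for smooth positive $\rho$ of mass at most one.
\item[(ii)] Every probability density $\rho$ satisfies $-\Ent(\rho)\le C(1+\rho(w))$ and $\rho(w)\le C+\Psi_\rho(\mu-\rho)$.
\item[(iii)] If $\Q$ has divergence $\kappa_t$ from $\P_\mu$ on $[0,t]$, then $\Q_t(w)\le\kappa_t+C\log(2+t)$. For $t\le1$, also $\Ent(\Q_t)\le\kappa_t+C\log(2/t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Summing over $\zeta\in(2\pi/k)\Z^n$, Fourier series give $\|p_t\|_\infty\le k^{-n}\sum e^{-t\psi(\zeta)}$. Cauchy--Schwarz, applied to the Fourier series of $\sqrt\rho$, gives $\|\rho\|_\infty\le(1+I(\rho))\,k^{-n}\sum(1+\psi(\zeta))^{-1}$. This proves (i).

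The first bound in (ii) follows by comparing $\rho$ with $e^{-(n+1)w/\beta}$, whose integral is bounded in $k$. For the second, $w$ and its mollifications satisfy $|\Delta_zw|\le\beta\log(1+|z|)$. Since $\int a_z\le1$, the mollifications have $h_\rho\le C$, and we use them as test functions in $\Psi_\rho$.

In (iii), the first bound is the entropy inequality combined with $\E_\mu[e^{w(X_t)}]\le C(1+t)$. The second follows from data processing and (i).
\end{proof}

\begin{proposition}[Necessary Conditions]\label{prop:nec}
Under Assumption \ref{ass}, for every probability density $m$ and every law $\nu$,
\[
\cL(m,m-\delta_0)+\Psi_m(\nu-m)+D(\nu\|m)\le C\big(1+J(\delta_0,m,\nu)\big).
\]
If $n=1$ and $\alpha>1$, the same bound holds for $I(m)+\Psi_m(\delta_0-m)$.
\end{proposition}

\begin{proof}
Assume that $J=J(\delta_0,m,\nu)$ is finite. Let $\Q$ be the image on $\T_k$ of the optimal law, as in Lemma \ref{lem:reg}, and keep the letters $\mu,m,\nu$ for the regularised targets. It suffices to prove the bounds for these, uniformly in $k$. By Lemma \ref{lem:ent}, each of $|\Ent(\nu)|$, $-\Ent(m)$ and $\int_0^1\Ent(\Q_t)\dd t$ is at most $C(1+J)$.

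Split $m$ into the smooth positive functions
\[
m_1=\int_0^1(1-t)\,\Q_t\dd t,\qquad m_2=\int_0^1t\,\Q_t\dd t.
\]
Jensen's inequality for the law $\Q_t(x)\dd t/m(x)$, with $\int_0^1\log t\dd t=-1$, shows that
\begin{equation}\label{eq:jensen}
m(\log m_i)\ge\Ent(m)-1,\qquad i=1,2.
\end{equation}
Apply \eqref{eq:test} for the untransformed process, with a test function independent of time, to $\Q|_{[0,s]}$ and to the reversal of $\Q|_{[s,1]}$. Their costs are at most $J$ and $J+\Ent(\Q_s)-\Ent(\nu)$. Integration over $s\in[0,1]$ yields
\begin{equation}\label{eq:two}
\cL(m_1,m-\mu)\le J,\qquad\cL(m_2,m-\nu)\le C(1+J).
\end{equation}
Expand the second inequality by \eqref{eq:split}, and use \eqref{eq:jensen}, $m_2\le m$ and $-\nu(\log m)=D(\nu\|m)-\Ent(\nu)$. This gives
\[
I(m_2)+\Psi_m(\nu-m)+\tfrac12D(\nu\|m)\le C(1+J).
\]
The first assertion follows, since $\cL(m,m-\mu)\le\cL(m_1,m-\mu)+\cL(m_2,0)$ and $\cL(m_2,0)=I(m_2)$.

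Expanding the first inequality of \eqref{eq:two} in the same way gives
\[
I(m_1)+\Psi_m(\mu-m)\le C(1+J)+\tfrac12\log\|m_1\|_\infty.
\]
If $n=1$ and $\alpha>1$, the last term is at most $C+\frac12I(m_1)$ by Lemma \ref{lem:ent}(i). Since $I(m)\le I(m_1)+I(m_2)$, the second assertion follows.
\end{proof}

\subsection{Terminal and Running Constraints on the Line}

\begin{theorem}[Point Start on the Line]\label{thm:line}
Let $n=1$ and let Assumption \ref{ass} hold with $\alpha>1$. For every probability density $m$ and every law $\nu$,
\[
1+J(\delta_0,m,\nu)\asymp1+I(m)+\Psi_m(\delta_0-m)+\Psi_m(\nu-m)+D(\nu\|m).
\]
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{prop:nec}. Suppose that the right side is a finite number $S$. Regularise the targets, which does not increase it, and take the law $\Q$ from the proof of Theorem \ref{thm:main}. For $\Q^\nu$ use the first entry of $\Theta$. For $\Q^\mu$ use the second, which is at most $CS$ by Lemma \ref{lem:ent}(i) and (ii). Then \eqref{eq:join} gives $c(\Q)\le CS$. By \eqref{eq:change} and \eqref{eq:logm},
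\[
D(\Q\|\P_\mu)\le c(\Q)+3I(m)+\Psi_m(\mu-m)+\Psi_m(\nu-m)\le CS.
\]
Let $k\to\infty$ and use Lemma \ref{lem:reg}.
\end{proof}

\subsection{Running Constraints in Every Dimension}

In higher dimensions the time average is typically unbounded near the starting point, and $I(m)$ can be infinite even for the reference model. The criterion below retains the cancellation between this singularity and $\delta_0$.

\begin{theorem}[Free Terminal Law]\label{thm:free}
Under Assumption \ref{ass}, for every probability measure $m$ on $\R^n$,
\[
1+J(\delta_0,m)\asymp1+\cL(m,m-\delta_0).
\]
For Brownian motion, $\cL(m,m-\delta_0)=\frac12\|m-\frac12\Delta m-\delta_0\|^2_{-1,m}$.
\end{theorem}

\begin{proof}
The lower bound follows from Proposition \ref{prop:nec}, and the last formula from the definition of $\cL$. By Lemma \ref{lem:reg} it remains to prove the upper bound on $\T_k$, with $\mu=\Rk\delta_0$, uniformly in $k$. We prove it for one target attached to each smooth function $V$, and conclude by duality.

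\emph{Step 1: a smooth solution of $\phi-\cH\phi=V$.} For $\lambda=1+\max V-\min V$, the map
\[
u\mapsto(\lambda-L)^{-1}(\lambda u+Vu-u\log u)
\]
is order preserving on $\{e^{\min V}\le u\le e^{\max V}\}$ and maps this set into itself. Monotone iteration gives a fixed point $u$. The resolvent maps the Sobolev space $H^r$ into $H^{r+\alpha}$. For $r\ge0$, the space $H^r\cap L^\infty$ is stable under products and under composition with smooth functions \cite[Section 2.8]{BCD}. Hence $u$ is smooth, and $\phi=\log u$ solves the equation.

\emph{Step 2: the target.} Let $\pi\propto e^{2\phi}$, let $\rho_t$ be the marginals of $\P^\pi_\mu$, and let $\kappa_t$ be its divergence from $\P_\mu$ on $[0,t]$. By reversibility $\rho_t/\pi$ evolves under the semigroup of $\P^\pi$. Thus $\rho_t$ is smooth and stays between two positive constants. The generator of $\P^\pi$ is the derivative of the convex map $\cH$ at $\phi$, so the supremum defining $\cL(\rho_t,\dot\rho_t)$ is attained at $\phi$. Therefore
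\[
\dot\kappa_t=\dot\rho_t(\phi)-\rho_t(\cH\phi)=\cL(\rho_t,\dot\rho_t).
\]
Put
\[
\hat m=\int_0^\infty e^{-t}\rho_t\dd t,\qquad\hat\kappa=\int_0^\infty e^{-t}\kappa_t\dd t=\int_0^\infty e^{-t}\dot\kappa_t\dd t=\hat m(V)-\mu(\phi).
\]
Note that $\kappa_1\le e\hat\kappa$. We claim that, with $C_0$ independent of $V$ and $k$,
\begin{equation}\label{eq:claim}
J(\mu,\hat m)\le C_0(1+\hat\kappa).
\end{equation}

\emph{Step 3: proof of the claim.} During $[0,1-1/e]$ follow the flow $s\mapsto\rho_{-\log(1-s)}$. It ends at $\rho_1$ and has time integral $\int_0^1e^{-t}\rho_t\dd t$. For $r\ge1$, \eqref{eq:split} and \eqref{eq:young} give
\[
\cL(\rho,rs)\le r^2\cL(\rho,s)-\tfrac12(r^2-r)\,s(\log\rho).
\]
By Lemma \ref{lem:birth} for the untransformed process, this flow is realised with divergence at most
\begin{align*}
\int_0^1e^{-t}\cL(\rho_t,e^t\dot\rho_t)\dd t&\le e\kappa_1-\frac12\int_0^1(e^t-1)\frac{\mathrm d}{\mathrm dt}\Ent(\rho_t)\dd t\\
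&=e\kappa_1-\frac{e-1}2\Ent(\rho_1)+\frac12\int_0^1e^t\Ent(\rho_t)\dd t.
\end{align*}
Lemma \ref{lem:ent} bounds this by $C(1+\hat\kappa)$.

In the remaining time $1/e$ we need the time average $m^*=\int_0^\infty e^{-t}\rho_{1+t}\dd t$. The bounded positive function $v=e^{-\phi}m^*$ solves $(1-L)v=e^{-\phi}\rho_1-v\,\cH\phi$, so it is smooth as in Step 1. Subadditivity gives $\cL(m^*,m^*-\rho_1)\le e\hat\kappa$, which by \eqref{eq:split} means
\[
I(m^*)+\Psi_{m^*}(\rho_1-m^*)+\tfrac12D(\rho_1\|m^*)+\tfrac12\big(\Ent(m^*)-\Ent(\rho_1)\big)\le e\hat\kappa.
\]
The last term on the left is at least $-C(1+\hat\kappa)$ by Lemma \ref{lem:ent}, and the other three are non-negative. So all four are at most $C(1+\hat\kappa)$. Apply \eqref{eq:main} on the torus to $(\rho_1,m^*,m^*)$ with generator $L/e$. This change of generator decreases $I$ and multiplies $\Psi$ by at most $e$. The second piece thus costs at most $C(1+\hat\kappa)$, and concatenation proves \eqref{eq:claim}.

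\emph{Step 4: arbitrary targets.} For any $m$, testing with $\phi$ gives $m(V)-\mu(\phi)\le\cL(m,m-\mu)$. By Lemma \ref{lem:dual} and \eqref{eq:claim},
\begin{align*}
\log\E_\mu\Big[e^{C_0\int_0^1V(X_t)\dd t}\Big]&\ge C_0\,\hat m(V)-J(\mu,\hat m)\ge C_0\big(\mu(\phi)-1\big)\\
&\ge m(C_0V)-C_0\big(1+\cL(m,m-\mu)\big).
\end{align*}
Since $V$ is arbitrary, Lemma \ref{lem:dual} gives $J(\mu,m)\le C_0(1+\cL(m,m-\mu))$.
\end{proof}

\section{Examples with Explicit Criteria}\label{sec:ex}

\subsection{State-Dependent Coefficients}

Let $\P=\P_{\delta_0}$, and let $\P'$ be an equivalent law such that, for some $\theta>0$,
\begin{equation}\label{eq:renyi}
\E^{\P}\big[(\mathrm d\P/\mathrm d\P')^\theta\big]+\E^{\P'}\big[(\mathrm d\P'/\mathrm d\P)^\theta\big]<\infty.
\end{equation}
The entropy inequality gives
\[
D(\Q\|\P')\le(1+\theta^{-1})\,D(\Q\|\P)+\theta^{-1}\log\E^\P\big[(\mathrm d\P/\mathrm d\P')^\theta\big],
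\]
and the same with $\P$ and $\P'$ exchanged. Theorems \ref{thm:line} and \ref{thm:free} therefore hold for the reference $\P'$, with the right sides still computed from $\P$.

For instance, let $\P'$ arise from Girsanov's theorem with a bounded drift for the driving Brownian motion and with compensator $e^{\gamma(t,X_{t-},z)}\Pi(\mathrm dz)\dd t$, where $|\gamma|\le C(1\wedge|z|)$. Every real power of the density is then a positive stochastic exponential times a bounded factor, so \eqref{eq:renyi} holds. Such a model need not be reversible or time-homogeneous.

\subsection{All VaR Levels and All Barriers}

Consider on $[0,T]$ the scalar diffusion
\begin{equation}\label{eq:sde}
\mathrm dX_t=b(X_t)\dd t+\sigma(X_t)\dd W_t,\qquad X_0=x_0,
\end{equation}
which is the form of the numerical example in \cite{JPS}. Let $M$ and $N$ be the distribution functions of $m$ and $\nu$. The constraints of \eqref{opt} prescribe the VaR of $X_T$ at every level and the average time below every barrier:
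\[
\Q(X_T\le x)=N(x),\qquad\E^\Q\Big[\int_0^T\Id_{\{X_t\le x\}}\dd t\Big]=T\,M(x),\qquad x\in\R.
\]

\begin{corollary}[Integral Test]\label{cor:test}
Let $b$ and $\sigma$ be Lipschitz, with $0<\inf\sigma\le\sup\sigma<\infty$. The minimal divergence $J$ under these constraints is infinite unless $m$ has a density with $\sqrt m\in H^1(\R)$. In that case
\[
1+J\asymp1+D(\nu\|m)+\int_\R\frac{m'(x)^2+\big(M(x)-\Id_{\{x\ge x_0\}}\big)^2+\big(N(x)-M(x)\big)^2}{m(x)}\dd x,
\]
where $0/0=0$ and $a/0=\infty$ for $a>0$. The constants depend only on $b,\sigma,x_0,T$.
\end{corollary}

\begin{proof}
For Brownian motion, let $s$ have mass zero and distribution function $F_s$. Integration by parts and optimisation over $\xi'$ give $\Psi_m(s)=\frac12\int F_s^2/m$. The claim is then Theorem \ref{thm:line}.

In general put $\Phi(x)=\int_{x_0}^x\mathrm dy/\sigma(y)$. By the It\^o--Tanaka formula, $Y=\Phi(X)$ has unit volatility and the drift $\tilde b=(b/\sigma-\sigma'/2)\circ\Phi^{-1}$, which has linear growth. Its law is thus equivalent to Wiener measure. By Girsanov's formula and Cauchy--Schwarz, each expectation in \eqref{eq:renyi} is at most the square root of
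\[
\E\exp\Big((2\theta^2+\theta)\int_0^T\tilde b(Y_t)^2\dd t\Big),
\]
taken under the corresponding law. This is finite for small $\theta$, since Gronwall's lemma gives $\sup_t|Y_t|$ Gaussian tails under both laws. So the Brownian criterion applies to $Y$.

The image of $m$ under $\Phi$ has density $(\sigma m)\circ\Phi^{-1}$. As $\sigma$, $1/\sigma$ and $\sigma'$ are bounded, returning to the variable $x$ changes the right side by at most a constant factor.
\end{proof}

\subsection{Normal Targets with Arbitrary Variances}

It is shown in \cite{JPS} that a Brownian motion can be given any positive terminal variance. A prescribed time average changes this. In the setting of Corollary \ref{cor:test}, take $m=\mathcal N(0,v)$ and $\nu=\mathcal N(0,v')$ with $v,v'>0$. All terms of the test are finite except possibly $\int(N-M)^2/m$. That term is finite for $v'\le v$. For $v'>v$ its integrand is of order
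\[
x^{-2}\exp\Big(\frac{x^2}{2v}-\frac{x^2}{v'}\Big)\qquad\text{as }|x|\to\infty.
\]
Hence
\[
J<\infty\quad\Longleftrightarrow\quad v'\le2v,
\]
independently of $b$, $\sigma$, $x_0$ and $T$.

Now let the reference be a Brownian motion plus an independent compound Poisson process with centred normal jumps and L\'evy density $\pi>0$. Put $q(x,y)=\frac12\sqrt{m(x)m(y)}\,\pi(y-x)$. The inequalities $ad\le a\log(a/q)+qe^d$ and $e^d\le2(\cosh d-1)+2$ give
\[
(\nu-m)(\xi)\le\iint m(x)\nu(y)\log\frac{m(x)\nu(y)}{q(x,y)}\dd x\dd y+2\iint q\dd x\dd y+h_m(\xi).
\]
The logarithm is a quadratic polynomial, so $\Psi_m(\nu-m)<\infty$. The other terms in Theorem \ref{thm:line} remain finite. Every pair $(v,v')$ therefore has finite cost, however small the jump intensity.

\subsection{An Obstruction Caused by the Fixed Horizon}

Test functions that do not depend on time give the elementary bound $\cL(m,\nu-\mu)\le J(\mu,m,\nu)$, which expresses the time-integrated Fokker--Planck equation. Finiteness of this bound is not sufficient, even for a smooth positive $m$ with Gaussian tails.

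Take Brownian motion from $0$, let $\nu$ be uniform on $[-1,1]$, and let
\[
m(x)\propto\big(\cos^2x+e^{-x^4}\big)\,e^{-x^2/2}.
\]
The terminal constraint alone has finite cost. Also $I(m)$ and $D(\nu\|m)$ are finite, and so is
\[
\cL(m,\nu-\delta_0)=\frac12\int\frac{\big(\frac12m'(x)-N(x)+\Id_{\{x\ge0\}}\big)^2}{m(x)}\dd x.
\]
Put $x_j=(j+\frac12)\pi$, where $\pi$ is now the usual constant. On the interval of length $e^{-x_j^4/2}$ to the right of $x_j$ we have $m\le Ce^{-x_j^4}$, while $1-M\ge e^{-x_j^2}$ for large $j$. Thus $\int_0^\infty(1-M)^2/m=\infty$. By Corollary \ref{cor:test}, no model of finite divergence has the time average $m$, for any terminal law and any fixed horizon.

\end{document}
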